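# Asymptotically Optimal Parameters and Iteration Counts of the GADI and HSS Methods for Convection-Diffusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the best parameters of the General Alternating-Direction Implicit method (GADI) in the limit of mesh refinement, for the symmetric/skew-symmetric splitting $A=M+N$ with exact inner solves. We consider centered differences of mesh size $h$ for a fixed coercive convection-diffusion operator on a bounded domain of $\mathbb R^d$, with Dirichlet conditions. Let $\sigma$ be the smallest real part of an eigenvalue of $A$. We prove that the spectral radius is asymptotically minimized by $\omega=1/2$ and $\alpha=(4\sigma\|N\|^2)^{1/3}$, and we compute its optimal value. GADI then needs of order $h^{-2/3}$ iterations per digit. The Hermitian and skew-Hermitian splitting method (HSS), which is the case $\omega=0$, needs at least of order $h^{-1}$ for every $\alpha$. For constant coefficients with unit diffusion and no zero convection component, we also prove that the optimal HSS parameter is asymptotic to $\sqrt{2d\sigma}$. Finally, we let $\alpha$ vary between iterations and show that $\log_2\log_2(1/h)+O(1)$ iterations reduce every error by a prescribed factor. For constant coefficients, the leading term of this count cannot be improved. We never assume that $M$ and $N$ commute.

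## 1. Introduction

The discretization of transport problems leads to large sparse linear systems

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\qquad M=\tfrac12(A+A^T)\ \text{positive definite},\qquad N=\tfrac12(A-A^T)\neq0. \tag{1.1}$$

The HSS method of Bai, Golub and Ng [3] solves (1.1) by alternating between systems with $\alpha I+M$ and $\alpha I+N$, in the manner of Peaceman and Rachford [18]. The GADI framework of Jiang, Su and Zhang [14] adds an extrapolation parameter $\omega\in[0,2)$. Ge, Vieublé and Zhang [10] recently designed a mixed precision version of GADI and ran it on more than $10^8$ unknowns.

The rounding error analysis in [10] ties the speed of the method to the spectral radius of the iteration matrix, and leaves this quantity unevaluated. It depends strongly on the parameters, and it is hard to compute because $M$ and $N$ do not commute, even for constant coefficients. The classical choice of $\alpha$ minimizes only an upper bound, which guarantees $O(\kappa(M)^{1/2})$ iterations per digit. For this reason, [10, 14] learn $\alpha$ by Gaussian process regression from small problems.

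Our aim is to find the true optimum. The contributions are as follows.

- **A cube root bound.** In section 3, we prove for every system (1.1) that suitably tuned GADI needs $O(p\,\kappa(M)^{1/3})$ iterations per digit. Here $p$ is a matrix Péclet number, which stays bounded when the mesh is refined for a fixed equation.
- **The optimal GADI parameters.** In section 4.1, we obtain the asymptotics of the spectral radius for convection-diffusion problems with variable coefficients, and we optimize over all $(\alpha,\omega)$. The optimal $\omega$ tends to $1/2$ for every domain and every admissible choice of coefficients.
- **The optimal HSS parameter.** In section 4.2, we solve the same problem for $\omega=0$, when the coefficients are constant and no convection component vanishes.
- **A doubly logarithmic iteration count.** In section 4.3, we construct a sequence of shifts that halves every error in $\log_2\log_2\kappa(M)+O(p^8)$ iterations. We prove a matching lower bound for the leading term on constant coefficient problems.

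Table 1 summarizes the results. They concern the number of outer iterations, and the arithmetic is exact except in Remark 1. In the asymptotic statements, the differential equation is fixed as $h\to0$.

**Table 1.** Optimal choices as $h\to0$, where $\nu=\|N\|\asymp h$ and $\sigma\asymp h^2$.

| Method | Parameters | Convergence | Coefficients |
|---|---|---|---|
| HSS | $\alpha\sim\sqrt{2d\sigma}$ | $1-\rho\sim\sqrt{2\sigma/d}\asymp h$ | constant, no zero convection component |
| GADI, fixed parameters | $\omega\to\frac12$, $\alpha\sim(4\sigma\nu^2)^{1/3}$ | $1-\rho\sim\frac32\left(\frac{\sigma}{2\nu}\right)^{2/3}\asymp h^{2/3}$ | variable |
| GADI, varying parameters | Theorem 4 | $\sim\log_2\log_2(1/h)$ iterations | variable (lower bound: constant) |

## 2. GADI with the symmetric/skew-symmetric splitting

### 2.1. Background on GADI and HSS

Let $\alpha>0$, $\omega\in[0,2)$, $H=\alpha I+M$ and $S=\alpha I+N$. One GADI iteration computes

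$$r=b-Ax^{(k)},\qquad Hz=r,\qquad Sy=(2-\omega)\alpha z,\qquad x^{(k+1)}=x^{(k)}+y.$$

It multiplies the error by

$$T=T(\alpha,\omega)=I-(2-\omega)\alpha S^{-1}H^{-1}A. \tag{2.1}$$

We write $\rho=\rho(\alpha,\omega)$ for the spectral radius of $T$. The case $\omega=0$ is HSS, and the case $\omega=1$ is the Douglas–Rachford method [8].

### 2.2. Notations and assumptions

We use the 2-norm and $\langle v,w\rangle=w^*v$ on $\mathbb C^n$. The eigenvalues of $M$ are $\lambda_1(M)\le\dots\le\lambda_n(M)$. We set

$$\mu=\lambda_1(M),\qquad \nu=\|N\|,\qquad \sigma=\min_{\lambda\in\operatorname{spec}A}\operatorname{Re}\lambda,\qquad \gamma=\max\{\mu,\|NM^{-1/2}\|^2\},\qquad p=\sqrt{\gamma/\mu}.$$

Then $p\ge1$, $\sigma\ge\mu$, $\nu\le p\mu\sqrt{\kappa(M)}$, and

$$\|Nv\|^2\le\gamma\langle Mv,v\rangle,\qquad |\langle Nv,v\rangle|\le p\langle Mv,v\rangle,\qquad \|Sv\|^2=\alpha^2\|v\|^2+\|Nv\|^2. \tag{2.2}$$

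The matrix $Y=M^{1/2}A^{-1}M^{1/2}=(I+M^{-1/2}NM^{-1/2})^{-1}$ has norm at most one. Together with $\|M^{1/2}H^{-1}\|\le 1/(2\sqrt\alpha)$ and (2.2), this gives

$$\begin{gathered}\|NA^{-1}\|,\ \|A^{-1}N\|\le p,\qquad \|NA^{-1}N\|,\ \|NH^{-1}N\|\le\gamma,\\ \|NH^{-1}\|=\|H^{-1}N\|\le\min\{p,\tfrac12\sqrt{\gamma/\alpha}\},\qquad \|SM^{-1/2}\|^2\le\alpha^2/\mu+\gamma.\end{gathered} \tag{2.3}$$

In asymptotic statements, the matrices and the parameters depend on $h\to0$. We write $f\gtrsim g$ for $g=O(f)$, $f\asymp g$ if this holds both ways, and $f\sim g$ for $f/g\to1$. We use the following assumptions on the family of matrices.

- **(A1)** $n\gtrsim h^{-d}$, and $\lambda_j(M)\gtrsim h^2j^{2/d}$ uniformly in $j$.
- **(A2)** $\gamma=O(h^2)$, $\sigma=O(h^2)$ and $\nu\asymp h$.
- **(A3)** For each $\varepsilon>0$, the proportion of eigenvalues of $-iN$ in $[(1-\varepsilon)\nu,\nu]$ has a positive lower limit.

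They imply $\mu\asymp\gamma\asymp\sigma\asymp h^2$ and $p=O(1)$.

### 2.3. Convection-diffusion problems

Let $\Omega\subset\mathbb R^d$ be bounded, open and nonempty. We consider the Dirichlet problem for

$$-\nabla\cdot(a\nabla u)+\tfrac12\big(\beta\cdot\nabla u+\nabla\cdot(\beta u)\big)+cu=f.$$

The coefficients are defined on $\mathbb R^d$. The functions $a$ and $c$ are bounded, with $\inf a>0$ and $c\ge0$. The field $\beta$ is Lipschitz and not identically zero on $\Omega$.

Vectors are functions on $\Omega\cap h\mathbb Z^d$, extended by zero. Centered differences, multiplied by $h^2$, give $A=M+N$ with

$$\begin{aligned}(Mv)(\mathbf x)&=\sum_{j,\pm}a(\mathbf x\pm\tfrac h2\mathbf e_j)\big(v(\mathbf x)-v(\mathbf x\pm h\mathbf e_j)\big)+h^2c(\mathbf x)v(\mathbf x),\\ (Nv)(\mathbf x)&=\frac h2\sum_{j,\pm}\pm\beta_j(\mathbf x\pm\tfrac h2\mathbf e_j)\,v(\mathbf x\pm h\mathbf e_j).\end{aligned} \tag{2.4}$$

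By *constant coefficients* we mean that $a=1$ and that $\beta$ and $c$ are constant. We write $|\beta|_1=\sum_j|\beta_j|$.

**Lemma 1.** *The matrices (2.4) satisfy (A1)–(A3), $\kappa(M)=O(h^{-2})$, and $\nu\sim h\sup_\Omega|\beta|_1$.*

*Proof.* Clearly $n\asymp h^{-d}$ and $\|M\|=O(1)$. Up to the factor $\inf a$, the matrix $M$ dominates a principal submatrix of the discrete Dirichlet Laplacian of a cube with $m=O(1/h)$ points per side. The eigenvalues of that Laplacian are

$$\sum_j4\sin^2\frac{k_j\pi}{2m+2}\ \ge\ \frac{4\|k\|^2}{(m+1)^2},\qquad k\in\{1,\dots,m\}^d.$$

At most $t^d$ indices have $\|k\|\le t$, so Cauchy interlacing gives (A1). Testing with a smooth bump function gives $\mu=O(h^2)$.

Since $\beta$ is Lipschitz,

$$|(Nv)(\mathbf x)|\le Ch\sum_{j,\pm}|v(\mathbf x\pm h\mathbf e_j)-v(\mathbf x)|+Ch^2|v(\mathbf x)|.$$

With $\mu\asymp h^2$, this yields $\gamma=O(h^2)$.

For small $h$ and large $t$, the matrix $P=tI-A$ is entrywise nonnegative, so $\sigma=t-\rho(P)$ by the Perron–Frobenius theorem. Let $P'_{ij}=\sqrt{P_{ij}P_{ji}}$. Pairing each closed walk with its reverse gives $\operatorname{tr}(P')^{2k}\le\operatorname{tr}P^{2k}$, and hence Schwenk's inequality $\rho(P')\le\rho(P)$ [19]. Since $\|P'-(tI-M)\|=O(h^2)$, we obtain $\sigma\le\mu+O(h^2)$.

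Row sums give $\nu\le h\sup_\Omega|\beta|_1+O(h^2)$. Conversely, choose a cube in $\Omega$ on which $\beta$ is within $\varepsilon$ of a constant $\beta^0$ with $|\beta^0|_1\ge\sup_\Omega|\beta|_1-\varepsilon$. The corresponding principal submatrix of $-iN$ is within $O(\varepsilon h)$ of a Hermitian matrix with eigenvalues

$$h\sum_j|\beta^0_j|\cos\frac{k_j\pi}{m_j+1},\qquad 1\le k_j\le m_j,\qquad m_j\asymp 1/h.$$

A positive proportion of them exceed $(1-\varepsilon)h|\beta^0|_1$. Weyl's inequality and interlacing give the asymptotics of $\nu$ and (A3). ∎

## 3. Convergence analysis of GADI

### 3.1. A cube root bound

The analysis rests on the matrix

$$W=N+B,\qquad B=SA^{-1}S^T.$$

Up to a factor, $W^{-1}$ is the splitting operator of Eckstein and Bertsekas [9]. The explicit form above separates the convection $N$ from a term $B$ that acts mainly on smooth vectors.

**Lemma 2.** *Let $G=\alpha(\alpha I+W)^{-1}$ and $\widetilde T=I-(2-\omega)G$. Then $G=\alpha H^{-1}AS^{-1}$ and*

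$$\widetilde T=STS^{-1}=(H^{-1}A)\,T\,(H^{-1}A)^{-1}. \tag{3.1}$$

*For $w\in\mathbb C^n$, put $z=A^{-1}S^Tw$ and $v=(\alpha I+W)w$. Then $\langle Ww,w\rangle=\langle Nw,w\rangle+\langle z,Az\rangle$ and*

$$\|\widetilde Tv\|^2=\|v\|^2-(2-\omega)\big(\omega\alpha^2\|w\|^2+2\alpha\langle Mz,z\rangle\big). \tag{3.2}$$

*Proof.* Since $H=A+S^T$, we have $\alpha I+W=SA^{-1}H$. This gives the formula for $G$, and (3.1) follows from (2.1). Next, $\langle Bw,w\rangle=\langle z,S^Tw\rangle=\langle z,Az\rangle$, so that $\operatorname{Re}\langle v,w\rangle=\alpha\|w\|^2+\langle Mz,z\rangle$. Expanding $\|v-(2-\omega)\alpha w\|^2$ gives (3.2). ∎

**Theorem 1.** *For every system (1.1), every $\alpha>0$ and every $\omega\in(0,2)$,*

$$\|STS^{-1}\|^2\le1-(2-\omega)\Big(\frac1\omega+\frac{\nu^2}{\omega\alpha^2}+\frac{\alpha}{2\mu}+\frac{\gamma}{2\alpha}\Big)^{-1}. \tag{3.3}$$

*In particular, let $q=\max\{p,(\nu/\mu)^{2/3}\}$, which is at most $p\,\kappa(M)^{1/3}$. The choice $\omega=1$, $\alpha=q\mu$ gives $\|STS^{-1}\|^2\le1-1/(3q)$.*

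*Proof.* In the notation of Lemma 2, $v=Sw+Sz$. By (2.2) and (2.3),

$$\|v\|\le(\alpha^2+\nu^2)^{1/2}\|w\|+(\alpha^2/\mu+\gamma)^{1/2}\langle Mz,z\rangle^{1/2}.$$

The Cauchy–Schwarz inequality then gives

$$\|v\|^2\le\Big(\frac{\alpha^2+\nu^2}{\omega\alpha^2}+\frac{\alpha^2/\mu+\gamma}{2\alpha}\Big)\big(\omega\alpha^2\|w\|^2+2\alpha\langle Mz,z\rangle\big).$$

Inserting this in (3.2) proves (3.3). For the stated parameters, the sum in (3.3) is at most $1+q+q/2+q/2\le3q$. ∎

**Remark 1.** This rate survives sufficiently accurate low precision solves. Keep $\omega=1$ and $\alpha=q\mu$, with exact residual and update. As in [10], let the subsystems be solved with backward errors $\|F^H\|\le u\|H\|$ and $\|F^S\|\le u\|S\|$. The computed correction satisfies

$$S\widehat y=(I+F^SS^{-1})^{-1}(I+H^{-1}F^H)^{-1}Sy.$$

If $u(\kappa(H)+\kappa(S))\le1/(14\sqrt q)$, it follows that $\|S(\widehat y-y)\|\le\|Sy\|/(7\sqrt q)$. Normalize $v=S(x-x^{(k)})$ to norm one, and let $D=1-\|\widetilde Tv\|^2$. Then $D\ge1/(3q)$, and (3.2) gives $D\ge\|Gv\|^2=\|Sy\|^2$. Hence $\|S(x-x^{(k+1)})\|\le1-D/2+D/4\le1-1/(12q)$.

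### 3.2. The slowest eigenvalues

We write the eigenvalues of $W$ as $\zeta=\xi+i\tau$. By (3.1), those of $T$ are $1-(2-\omega)\alpha/(\alpha+\zeta)$. Therefore

$$1-\rho^2=2(2-\omega)\Phi,\qquad \Phi=\min_{\zeta\in\operatorname{spec}W}\phi(\zeta),\qquad \phi(\zeta)=\frac{\alpha(\xi+\omega\alpha/2)}{|\alpha+\zeta|^2}. \tag{3.4}$$

We first localize the spectrum of $W$.

**Lemma 3.** *Every eigenvalue of $W$ satisfies $0<\xi\le\alpha^2/\mu+\gamma$ and $|\tau|\le\nu+p\xi$. If $|\tau|>p\xi$, then*

$$(|\tau|-p\xi)^2\,\xi\le\gamma(\alpha^2+|\zeta|^2). \tag{3.5}$$

*Proof.* Let $Ww=\zeta w$ with $w\ne0$, and put $v=S^{-1}w$ and $z=A^{-1}S^Tw\neq0$. The eigenvalue equation and Lemma 2 give

$$(\zeta I-N)v=z,\qquad Az=(\alpha^2I-N^2)v,\qquad \langle Mz,z\rangle=\xi\|Sv\|^2. \tag{3.6}$$

Take $\|Sv\|=1$. The first assertions follow from $\zeta=\langle Nw,w\rangle+\langle z,Az\rangle$, (2.2), and $\|B\|\le\|SM^{-1/2}\|^2$.

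From (3.6), we have $\zeta Az-\alpha^2z=N(\alpha^2v-\zeta Nv)$. We take the inner product with $z$. The imaginary part of the left side is $\xi(\tau+\operatorname{Im}\langle Nz,z\rangle)$, whose modulus is at least $\xi(|\tau|-p\xi)$. The right side has modulus at most

$$\|\alpha^2v-\zeta Nv\|\,\|Nz\|\le(\alpha^2+|\zeta|^2)^{1/2}\,\|Sv\|\,(\gamma\xi)^{1/2}.$$

This proves (3.5). ∎

Two kinds of eigenvalues compete in (3.4). Since $W$ is not normal, approximate eigenvectors do not prove their existence, and each kind needs its own argument. The first comes from the smoothest modes.

**Lemma 4.** *Assume (A1), (A2) and $\alpha/h^{3/2}\to\infty$. Then $W$ has an eigenvalue with $\phi(\zeta)\sim\sigma/\alpha$. Moreover, every eigenvalue with $|\zeta|\gtrsim\alpha^2/h^2$ satisfies $\phi(\zeta)\ge(1-o(1))\sigma/\alpha$.*

*Proof.* Expanding $B$ and using (2.3), we get $\|W-\alpha^2A^{-1}\|\le\nu+2p\alpha+\gamma$. Hence $h^2\alpha^{-2}W$ differs from $X_h=h^2A^{-1}$ by $o(1)$ in norm.

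We write both matrices in the ordered eigenbasis of $M$ and pad them with zeros to obtain operators on $\ell^2$. We have $X_h=(hM^{-1/2})Y(hM^{-1/2})$. By (A1), the $X_h$ are bounded and differ from their leading $J\times J$ blocks by $O(J^{-1/d})$, uniformly in $h$. Every sequence of them thus has a subsequence converging in norm to a compact operator.

If bounded operators converge in norm to a compact operator, their spectra converge to its spectrum in the Hausdorff distance [17]. Consequently, the Hausdorff distance between $\operatorname{spec}(h^2A^{-1})\cup\{0\}$ and $\operatorname{spec}(h^2\alpha^{-2}W)\cup\{0\}$ tends to zero. So for each eigenvalue $\lambda=O(h^2)$ of $A$, there is an eigenvalue $\zeta=(1+o(1))\alpha^2/\lambda$ of $W$. Each eigenvalue with $|\zeta|\gtrsim\alpha^2/h^2$ is of this form.

For such a pair, $g=\alpha/(\alpha+\zeta)=(1+o(1))\lambda/\alpha$ tends to zero. Since $|\lambda|\le2p\operatorname{Re}\lambda$ by (2.2),

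$$\phi(\zeta)=\operatorname{Re}g-(1-\omega/2)|g|^2\sim\operatorname{Re}\lambda/\alpha.$$

This proves the second assertion. For the first, we choose $\lambda$ with $\operatorname{Re}\lambda=\sigma$. ∎

The second kind comes from the modes on which convection is strongest. The proof compares eigenvalue distributions, in the spirit of [11].

**Lemma 5.** *Assume (A1)–(A3) and $\alpha=O(h)$. Then $W$ has an eigenvalue with $\tau\sim\nu$ and $\xi=O(h^2)$.*

*Proof.* Let $\Pi$ be the spectral projector of $M$ for $[0,h^{1/2}]$. By (A1), its rank is $O(h^{-3d/4})=o(n)$. In $B=SM^{-1/2}YM^{-1/2}S^T$, replace both factors $M^{-1/2}$ by $(I-\Pi)M^{-1/2}$. This is a change of rank $o(n)$, and the resulting matrix has norm at most $\alpha^2h^{-1/2}+\gamma=o(\nu)$.

Consider the Cayley transforms

$$U=(\nu I-N)(\nu I+N)^{-1},\qquad V=(\nu I-W)(\nu I+W)^{-1}.$$

The matrix $U$ is unitary, with spectrum in the closed right half of the unit circle. Since $\operatorname{Re}\langle Ww,w\rangle\ge0$, we have $\|V\|\le1$ and $\|(\nu I+W)^{-1}\|\le1/\nu$. The difference

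$$U-V=2\nu(\nu I+N)^{-1}B(\nu I+W)^{-1}$$

has norm at most $2$, and it is the sum of a matrix of rank $o(n)$ and a matrix of norm $o(1)$. Its trace norm is therefore $o(n)$, and $\operatorname{tr}U^k-\operatorname{tr}V^k=o(n)$ for each fixed $k$.

Suppose that, along a subsequence, $V$ has no eigenvalue in a fixed neighborhood of $-i$. We may assume that the normalized eigenvalue counting measures of $U$ and $V$ converge weakly to measures $m_U$ and $m_V$ on the closed unit disc. These give the same integrals to $z^k$ and $\bar z^k$, and hence to every continuous function that is harmonic inside the disc.

Take a nonzero continuous function $f\ge0$ on the circle that vanishes on the right half. Its harmonic extension is positive inside the disc and has $m_U$-integral zero. So $m_V$ is carried by the circle, and thus $m_V=m_U$. By (A3), the point $-i$ lies in the support of $m_U$, which is a contradiction.

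Therefore $V$ has an eigenvalue tending to $-i$, and $W$ has an eigenvalue $\zeta=(i+o(1))\nu$. For this eigenvalue, (3.5) gives $\xi=O(\gamma)$. ∎

## 4. Optimal parameter selection

### 4.1. GADI with fixed parameters

**Theorem 2.** *Assume (A1)–(A3), as is the case for (2.4), and let $h\to0$.*

1. *If $\alpha/h^2\to\infty$ and $\omega$ stays bounded away from zero, then*
$$1-\rho(\alpha,\omega)\sim(2-\omega)\min\Big\{\frac\sigma\alpha,\ \frac{\omega\alpha^2}{2\nu^2}\Big\}. \tag{4.1}$$
2. *The infimum over all $\alpha>0$ and $\omega\in[0,2)$ satisfies*
$$1-\inf_{\alpha,\omega}\rho(\alpha,\omega)\sim\frac32\Big(\frac{\sigma}{2\nu}\Big)^{2/3}. \tag{4.2}$$
*A choice of parameters has $1-\rho$ asymptotic to this value if and only if $\omega\to1/2$ and $\alpha\sim(4\sigma\nu^2)^{1/3}$.*
3. *For HSS, $1-\inf_\alpha\rho(\alpha,0)=O(h)$.*

*Proof.* We may pass to subsequences throughout. For arbitrary $\omega\in[0,2)$, Lemmata 4 and 5 give

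$$\Phi\le(1+o(1))\,\frac\sigma\alpha\qquad\text{if }\alpha\ge h^{7/5}, \tag{4.3}$$

$$\Phi\le(1+o(1))\,\frac{\omega\alpha^2}{2\nu^2}+O(\alpha)\qquad\text{if }\alpha\le h. \tag{4.4}$$

In particular, $\Phi\to0$ for every choice of parameters, and (3.4) gives $1-\rho\sim(2-\omega)\Phi$. Part 3 follows by using (4.3) for $\alpha\ge h$ and (4.4) for $\alpha\le h$.

For part 1, let $m$ be the minimum in (4.1). It equals its first argument when $\alpha\ge h$, and its second when $\alpha\le h^{7/5}$. The term $O(\alpha)$ in (4.4) is negligible because $\alpha/h^2\to\infty$. Hence $\Phi\le(1+o(1))m$.

For the reverse inequality, let $\zeta$ attain $\Phi$ and put $s=(\alpha^2+\nu^2)^{1/2}$. Lemma 3 gives $|\alpha+\zeta|\le s+2p\xi$. There are two cases.

- If $\xi=o(s)$, then $\Phi\ge(1-o(1))\omega\alpha^2/(2s^2)$. Since $\Phi\to0$, this forces $s\sim\nu$, so $\Phi\ge(1-o(1))m$.
- If $\xi\gtrsim s$, then $\Phi\gtrsim\alpha/\xi$. As $\Phi=O(h^2/\alpha)$, we get $\xi\gtrsim\alpha^2/h^2$. Lemma 3 also gives $\xi=O(\alpha^2/h^2)$, so $\Phi\gtrsim h^2/\alpha$. As $\Phi=O(\alpha^2/h^2)$, it follows that $\alpha\gtrsim h^{4/3}$. Lemma 4 now applies to $\zeta$ and gives $\Phi\ge(1-o(1))\sigma/\alpha\ge(1-o(1))m$.

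For part 2, writing $\alpha=t\,(2\sigma\nu^2/\omega)^{1/3}$ turns the right side of (4.1) into

$$(2-\omega)(\omega/2)^{1/3}\,\min\{t^{-1},t^2\}\,(\sigma/\nu)^{2/3}.$$

Its maximum is the value in (4.2), and it is approached exactly when $t\to1$ and $\omega\to1/2$.

It remains to check that every choice with $1-\rho\gtrsim h^{2/3}$ is covered by part 1. The bound (4.4) excludes $\alpha\le h^{7/5}$. Then (4.3) gives $\alpha=O(h^{4/3})$, and (4.4) gives $\omega\gtrsim1$. ∎

Formula (4.1) explains the role of $\omega$. Smooth errors decay at a rate proportional to $\sigma/\alpha$, which favors a small shift. The most strongly convected errors are rotated by HSS through an angle close to $2\alpha/\nu$, with almost no damping. Extrapolation averages this rotation with the identity and so produces a damping of order $\alpha^2/\nu^2$. The shift can then be lowered from order $h$ to order $h^{4/3}$.

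### 4.2. The HSS method

For $\omega=0$, the damping of the convected modes comes only from $\xi$, and we need its leading term. With constant coefficients, let $(E_jv)(\mathbf x)=v(\mathbf x+h\mathbf e_j)$ on the grid. Then

$$M=(2d+ch^2)I-\sum_j(E_j+E_j^T),\qquad N=\frac h2\sum_j\beta_j(E_j-E_j^T).$$

**Lemma 6.** *Consider (2.4) with constant coefficients and $\beta_j\neq0$ for all $j$. Let $\alpha\asymp h$, and let $\zeta$ be an eigenvalue of $W$ with $\xi=O(h^2)$. Then*

$$\xi\ge(1-o(1))\,\frac{\alpha^2+\tau^2}{2d}.$$

*If in addition $\tau\sim\nu$, then $\xi\sim(\alpha^2+\tau^2)/(2d)$.*

*Proof.* Lemma 3 gives $\tau=O(h)$. Set $\Lambda_0=\alpha^2+\tau^2\asymp h^2$ and $\Lambda=\alpha^2-\zeta^2=\Lambda_0+O(h^3)$. In (3.6), we now normalize $\|v\|=1$ and put $y=z/\Lambda$. Since $(\alpha^2I-N^2)v=\Lambda v+(\zeta I+N)z$, we obtain

$$(\zeta I-N)v=\Lambda y,\qquad (M-\zeta I)y=v. \tag{4.5}$$

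The last relation in (3.6) gives $\langle My,y\rangle=O(1)$. By (4.5), $\alpha^2y=\zeta My-Nv$, so

$$\alpha^2\|y\|^2\le|\zeta|\langle My,y\rangle+\|Ny\|=O(h),\qquad\text{that is,}\qquad \|y\|=O(h^{-1/2}). \tag{4.6}$$

*The inequality.* We conjugate by an exponential weight, as in [7]. Let $\eta=\Lambda_0/(2d)^2$, and define $\theta\in\mathbb R^d$ by $\frac h2\beta_j\sinh(h\theta_j)=\eta$. Then $\theta=O(1)$. Since $\Omega$ is bounded, the matrix $\Gamma=\operatorname{diag}(\exp(\theta\cdot\mathbf x))$ and its inverse are bounded.

We have $\Gamma E_j\Gamma^{-1}=\exp(-h\theta_j)E_j$ and $\Gamma E_j^T\Gamma^{-1}=\exp(h\theta_j)E_j^T$. The symmetric part of $\Gamma N\Gamma^{-1}$ is thus

$$-\eta\sum_j(E_j+E_j^T)=\eta\big(M-(2d+ch^2)I\big).$$

Likewise $\Gamma M\Gamma^{-1}=M+R$, with $\|R\|=O(h)$ and $\|R+R^T\|=O(h^2)$.

Put $v'=\Gamma v/\|\Gamma v\|$ and $y'=\Gamma y/\|\Gamma v\|$, and let $Q_v=\langle Mv',v'\rangle$ and $Q_y=\langle My',y'\rangle$. The second equation in (4.5) becomes $v'=(M+R-\zeta I)y'$. With (4.6), it gives

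$$\operatorname{Re}\langle y',v'\rangle=Q_y+O(h),\qquad Q_vQ_y\ge|\langle My',v'\rangle|^2=1+O(h^{1/2}).$$

We conjugate the first equation in (4.5), take the inner product with $v'$, and keep the real part. This yields

$$\xi=\eta(Q_v-2d)+\Lambda_0Q_y+O(h^{5/2})\ \ge\ 2\sqrt{\eta\Lambda_0}-2d\eta-o(h^2)=\frac{\Lambda_0}{2d}-o(h^2).$$

*The case $\tau\sim\nu$.* By Lemma 1, $\zeta/(ih|\beta|_1)\to1$. Taking the inner product of the first equation in (4.5) with $v$ gives

$$\xi=\Lambda_0\operatorname{Re}\langle v,y\rangle+O(h^{5/2}),\qquad \langle Nv,v\rangle=\zeta+O(h^{3/2}). \tag{4.7}$$

Taking it with $y$ gives $\langle v,y\rangle=\langle Nv,y\rangle/\zeta+(\Lambda/\zeta)\|y\|^2$. Here $\operatorname{Re}(\Lambda/\zeta)=\xi(\alpha^2/|\zeta|^2-1)=O(h^2)$. By (4.6) and (4.7), it therefore suffices to prove that $\langle Nv,y\rangle/\zeta\to1/(2d)$.

Let $\mathcal Fv(\vartheta)=\sum_{\mathbf x}v(\mathbf x)\exp(-i\vartheta\cdot\mathbf x/h)$, on the torus with normalized measure. By Parseval's identity for the zero extensions, the sesquilinear forms of $N/(ih|\beta|_1)$ and $M-ch^2I$ have the symbols

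$$g(\vartheta)=\frac1{|\beta|_1}\sum_j\beta_j\sin\vartheta_j,\qquad m(\vartheta)=\sum_j(2-2\cos\vartheta_j).$$

No $\beta_j$ vanishes, so $g$ attains its maximum $1$ only at the point $\vartheta^0$ with $\vartheta^0_j=\frac\pi2\operatorname{sign}\beta_j$. By (4.7), $\int g|\mathcal Fv|^2\to1$. Hence $|\mathcal Fv|^2$ converges weakly to the unit mass at $\vartheta^0$.

The function $f=g-m/(2d)$ vanishes at $0$ and at $\vartheta^0$. Thus $f^2/m$ is bounded and tends to zero at $\vartheta^0$, and

$$\Big|\int f\,\mathcal Fv\,\overline{\mathcal Fy}\Big|^2\le\langle My,y\rangle\int\frac{f^2}{m}|\mathcal Fv|^2\longrightarrow0.$$

It follows that $\langle Nv,y\rangle/(ih|\beta|_1)=\langle v,My\rangle/(2d)+o(1)$. Finally, $\langle v,My\rangle=\langle v,v+\zeta y\rangle\to1$ by (4.6). ∎

**Theorem 3.** *Consider (2.4) with constant coefficients and $\beta_j\ne0$ for all $j$, and let $h\to0$. If $\alpha\asymp h$, then*

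$$1-\rho(\alpha,0)\sim\min\Big\{\frac{2\sigma}\alpha,\ \frac\alpha d\Big\}. \tag{4.8}$$

*Moreover, $1-\inf_{\alpha>0}\rho(\alpha,0)\sim\sqrt{2\sigma/d}$. A choice of $\alpha$ has $1-\rho$ asymptotic to this value if and only if $\alpha\sim\sqrt{2d\sigma}$.*

*Proof.* For eigenvalues with $\xi=O(h^2)$, we have $\phi(\zeta)\sim\alpha\xi/(\alpha^2+\tau^2)$. Lemmata 4, 5 and 6 therefore give $\Phi\le(1+o(1))\min\{\sigma/\alpha,\alpha/(2d)\}$.

Let $\zeta$ attain $\Phi$. Since $\Phi=O(h)$, Lemma 3 gives $\xi=O(|\alpha+\zeta|^2)=O(h^2+\xi^2)$. Along subsequences, either $\xi=O(h^2)$ or $\xi\gtrsim1$. Lemma 6 gives the matching lower bound on $\Phi$ in the first case, and Lemma 4 gives it in the second. As $1-\rho\sim2\Phi$, this proves (4.8).

By (4.3) and (4.4), $1-\rho(\alpha,0)\gtrsim h$ forces $\alpha\asymp h$. The remaining assertions follow by equating the two terms in (4.8). ∎

### 4.3. GADI with varying parameters

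On a smooth wave of wave number $t$, the matrices $M$ and $N$ have sizes $h^2t^2$ and $h^2t$. This suggests that one iteration with $\omega=1$ damps all $t$ between $\sqrt{\alpha/h^2}$ and $\alpha/h^2$, so that the shifts should be spaced by repeated squaring. The next theorem confirms this for general matrices.

**Theorem 4.** *Consider any system (1.1) and any $\delta\in(0,1)$. Let $\ell$ be the least positive integer with $2^{2^\ell}\ge\kappa(M)$, and set*

$$\varepsilon=\frac{\delta}{36p^2},\qquad \alpha_j=\gamma\,\varepsilon^{-2}\,4^{\,2^j+j+1},\qquad K=\lceil3\varepsilon^{-4}\rceil.$$

*Then*

$$\big\|T(\gamma,1)^K\,T(\alpha_0,1)\,T(\alpha_1,1)\cdots T(\alpha_{\ell-1},1)\big\|\le\delta.$$

*For (2.4) and fixed $\delta$, the number of iterations is at most $\log_2\log_2(1/h)+O(1)$.*

*Proof.* Put $\varepsilon_j=2^{-j}\varepsilon$. The shifts satisfy

$$\sqrt{\gamma\alpha_{j+1}}=\varepsilon_j\alpha_j,\qquad \sqrt{\gamma/\alpha_j}\le\varepsilon_j,\qquad \nu\le\gamma\sqrt{\kappa(M)}\le\sqrt{\gamma\alpha_\ell}.$$

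Since $A=H-S^T$, we have $T(\alpha,1)=NS^{-1}+\alpha S^{-1}H^{-1}S^T$. Let $\|v_\ell\|=1$, $r_\ell=0$ and $s_\ell=v_\ell$. For $j=\ell-1,\dots,0$, we form $H$ and $S$ with $\alpha_j$ and define

$$v_j=T(\alpha_j,1)v_{j+1}=r_j+s_j,\qquad r_j=NS^{-1}v_{j+1},\qquad s_j=\alpha_jS^{-1}H^{-1}S^Tv_{j+1}.$$

We claim that $r_j$ stays small while $s_j$ becomes smooth:

$$\|v_j\|\le1+10\varepsilon_j,\qquad \|r_j\|\le4\varepsilon_j,\qquad \|Ns_j\|\le2\sqrt{\gamma\alpha_j}. \tag{4.9}$$

This holds for $j=\ell$. Assume it for $j+1$, so that $\|v_{j+1}\|\le1+5\varepsilon_j\le2$. The matrices $NS^{-1}$ and $\alpha_jS^{-1}$ are contractions that commute with $N$. Using (2.3), we obtain

$$\begin{aligned}\|r_j\|&\le\|r_{j+1}\|+\|Ns_{j+1}\|/\alpha_j\le4\varepsilon_j,\\ \|s_j\|&\le\big(1+\tfrac12\sqrt{\gamma/\alpha_j}\big)\|v_{j+1}\|\le1+6\varepsilon_j,\\ \|Ns_j\|&\le2\|NH^{-1}S^T\|\le\sqrt{\gamma\alpha_j}+2\gamma\le2\sqrt{\gamma\alpha_j}.\end{aligned}$$

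This proves (4.9).

We now take $\alpha=\gamma$ and $\omega=1$. Since $\alpha_0=16\gamma/\varepsilon^2$, we have $\|Ss_0\|/\gamma\le2+8/\varepsilon\le9/\varepsilon$. The matrix $F=H^{-1}A=GS/\gamma$ satisfies, by (2.3),

$$\|F\|\le\tfrac32,\qquad \|F^{-1}\|=\|I+A^{-1}S^T\|\le1+p^2+p\le3p^2.$$

By (3.2), $\|Gv\|^2\le\|v\|^2-\|\widetilde Tv\|^2$ for every $v$. The numbers $\|\widetilde T^kGv\|^2$ are therefore nonincreasing, with sum at most $\|v\|^2$. This gives the classical estimate $\|\widetilde T^KG\|\le K^{-1/2}$ of [6]. By (3.1), $T^K=F^{-1}\widetilde T^KF$, and so

$$\|T^Kv_0\|\le3p^2\Big(\|Fr_0\|+\|\widetilde T^KG\|\,\frac{\|Ss_0\|}\gamma\Big)\le3p^2\Big(6\varepsilon+\frac9{\varepsilon\sqrt K}\Big)\le36p^2\varepsilon=\delta.$$

The last assertion follows from Lemma 1. ∎

Repeating the cycle $m$ times reduces the error by $\delta^m$. The constant $K$ is large and we have not optimized it, so the theorem should be read as a statement about the dependence on the mesh. This dependence is sharp.

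**Theorem 5.** *Consider (2.4) with constant coefficients. Fix $\delta\in(0,1)$ and let $L=\log_2\log_2(1/h)$. For all sufficiently small $h$, any parameters $\alpha_i>0$ and $\omega_i\in[0,2)$ with $\|T(\alpha_k,\omega_k)\cdots T(\alpha_1,\omega_1)\|\le\delta$ satisfy*

$$k\ge L-2\log_2L-3.$$

*The least possible $k$ is therefore $L+O(\log L)$.*

*Proof.* We may assume $\beta_1\neq0$. Fix a nonzero $\chi\in C_c^\infty(\Omega)$. For $t=2^s$ with $L^2\le s\le2^{L-1}$, let $\psi$ be the grid restriction of $\chi(\mathbf x)\exp(it\mathbf x_1)$. Uniformly in this range, $t\to\infty$ and $ht\le h^{1/2}\to0$.

Since the support of $\psi$ stays away from the boundary, $M$ and $N$ commute in products of bounded length applied to $\psi$. By Taylor's formula, $M$ replaces the amplitude $\chi$ by $h^2t^2(\chi+o(1))$, and $N$ replaces it by $h^2t(i\beta_1\chi+o(1))$. The remainders tend to zero with all their derivatives. Hence

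$$\|M^jN^l\psi\|\asymp(h^2t^2)^j(h^2t)^l\,\|\psi\|\qquad\text{for }j+l\le3.$$

Let $v=MN\psi$. For arbitrary parameters, (2.1) gives $\|(I-T)v\|\le2\|Av\|/\alpha$. We also have

$$\alpha S^{-1}H^{-1}Av=\alpha\,(S^{-1}N)\,M\psi-(\alpha S^{-1})(H^{-1}M)\,S^TN\psi,$$

whose norm is at most $\alpha\|M\psi\|+\alpha\|N\psi\|+\|N^2\psi\|$. Together, these bounds give

$$\|(I-T)v\|\le C\Big(\min\Big\{\frac{h^2t^2}\alpha,\ \frac\alpha{h^2t}\Big\}+\frac1t\Big)\|v\|, \tag{4.10}$$

with $C$ independent of $h$, $t$, $\alpha$ and $\omega$.

Say that $\alpha$ *covers* $s$ if $s-L^2\le\log_2(\alpha/h^2)\le2s+L^2$. If it does not, the right side of (4.10) is at most $2C\,2^{-L^2}\|v\|$. If $\alpha$ covers both $s_1$ and $s_2$, then $s_2+2L^2\le2(s_1+2L^2)$. In the variable $\log_2(s+2L^2)$, each shift thus covers an interval of length at most one. The whole range of this variable has length greater than $L-2\log_2L-3$.

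If $k<L-2\log_2L-3$, we can therefore choose an $s$ that no shift covers. Write $T_i=T(\alpha_i,\omega_i)$. By (2.1) and (2.3), $\|T_i\|\le3+2p$. Telescoping gives

$$\|v-T_k\cdots T_1v\|\le\sum_{i=1}^k\|T_k\cdots T_{i+1}\|\,\|(I-T_i)v\|\le2CL(3+2p)^L\,2^{-L^2}\|v\|.$$

The factor on the right tends to zero, which contradicts $\|T_k\cdots T_1\|\le\delta$. The last assertion follows from Theorem 4. ∎

### 4.4. Application to the three-dimensional test problem

On the unit cube with constant coefficients and $h=1/(n_g+1)$, the eigenvalues of $A$ and $N$ are explicit, and

$$\sigma\sim\big(d\pi^2+\|\beta\|^2/4+c\big)h^2,\qquad \nu\sim|\beta|_1h.$$

The equation in [10, Section 5.3] has $d=3$, $\beta=(1,1,1)$ and $c=0$. To leading order, Theorems 2 and 3 give

$$\begin{aligned}\text{GADI:}&\quad \omega=\tfrac12,\quad \alpha\approx10.3\,h^{4/3},\quad 1-\rho\approx4.42\,h^{2/3},\\ \text{HSS:}&\quad \omega=0,\quad \alpha\approx13.5\,h,\quad 1-\rho\approx4.50\,h.\end{aligned}$$

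At $n_g=450$, the two leading terms for $1-\rho$ are $0.075$ and $0.010$. These are evaluations of the asymptotic formulas, not measurements. The parameters need no training data, but they minimize the spectral radius and not the runtime with iterative inner solvers. The other two test families of [10] scale their coefficients with the mesh and lie outside our asymptotic setting.

### 4.5. Comparison to previous analyses

**The HSS parameter.** Bai, Golub and Ng [3] proved that $\rho(\alpha,0)\le\max_j|\alpha-\lambda_j(M)|/(\alpha+\lambda_j(M))$, and minimized this bound with $\alpha=\sqrt{\mu\|M\|}$. Optimal parameters have been found for special block and saddle point matrices [1, 2, 4], and practical estimates were proposed in [13, 23]. To our knowledge, the minimizer of the spectral radius was not known for the convection-diffusion model problem.

Theorem 3 shows that both factors in the classical formula must change. The eigenvalue $\mu$ is replaced by $\sigma$, and $\|M\|\sim4d$ is replaced by $2d$. The second change can be read as an averaging of the damping along reflected rays, a mechanism known for damped wave equations [15].

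**The role of extrapolation.** Jiang, Su and Zhang [14] bound $\rho(\alpha,\omega)$ by a convex combination of $\rho(\alpha,0)$ and $1$. They also give eigenvalue conditions under which $\omega>0$ helps, and derive quasi-optimal parameters from an upper bound. Theorem 2 shows that the gain over HSS is a power of $h$.

Moursi and Vandenberghe [16] found the sharp Douglas–Rachford contraction factor in terms of $\mu$ and $\nu$ alone. At the best shift, it differs from one by order $\mu/\nu\asymp h$. The inequality $N^TN\preceq\gamma M$ is what allows Theorem 1 to do better.

**Varying shifts and other solvers.** For commuting symmetric splittings, optimal ADI cycles have logarithmic length [20], and Widlund [21] studied a noncommuting case. We know of no earlier doubly logarithmic bound for GADI or HSS.

Our lower bounds concern the iteration (2.1). They do not apply to Krylov acceleration, to unequal shifts in the two half steps [12], or to preconditioning by the diffusion operator [5, 22], for which mesh-independent rates are known. The last $K$ iterations in Theorem 4 solve systems whose conditioning is comparable with that of $M$. In contrast, the parameters of Theorem 2 give $\kappa(H)=O(h^{-4/3})$ and $\kappa(S)=O(h^{-1/3})$ for (2.4).

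## 5. Conclusion

For centered discretizations of a fixed convection-diffusion operator, we have determined the optimal fixed GADI parameters to leading order as $h\to0$. They are $\omega=1/2$ and $\alpha=(4\sigma\nu^2)^{1/3}$, and they lower the iteration count from the order $h^{-1}$ of HSS to order $h^{-2/3}$. For constant coefficients with no zero convection component, the optimal HSS shift is asymptotic to $\sqrt{2d\sigma}$. With varying shifts, $\log_2\log_2(1/h)+O(1)$ iterations give a prescribed error reduction, and the leading term is optimal for constant coefficients.

Two questions remain open here. The first is the optimal HSS shift for variable convection fields. The second is the regime in which the convection grows as the mesh is refined.
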